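# The Energy Cost of Asynchronous Multi-Model Dynamic Federated Learning: Tight Bounds for Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) at the network edge must keep several models accurate while the data drift. Its devices pay for every transmission and draw CPU power cubic in their frequency. Existing designs tune the resources of one fixed algorithm, which leaves open how much energy the problem itself requires. We settle this for smooth convex losses on a ball, with exact local gradients, jobs of fixed size, and known system and drift parameters. We give closed forms for the feasible accuracies and for the worst-case power needed to sustain them. Both are tight, up to universal constants in accuracy and power, over all randomized learning algorithms, schedules and frequency controls. The lower bounds use high dimension and assume that no device holds more than two thirds of a task's smoothness. The optimal policy runs each device at many speeds, combining frequent slow jobs with rare fast ones. For one task on $I$ identical devices, at a high but feasible accuracy, the CPU power of the whole network does not grow with $I$. In the same setting, a deterministic timetable loses a factor $\Omega(I)$, and processors limited to $k$ frequencies lose a factor $\Omega(I^{1/(2^{k+1}-2)})$.

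## I. Introduction

Phones, vehicles and sensors increasingly maintain machine learning models on data that never leave them. These data keep changing, so training never ends. Its cost is therefore best measured as the power spent to hold the models at a given accuracy.

### A. Federated Learning and Its Energy Cost

Chang, Hosseinalipour, Chiang and Brinton [1] brought together three factors that govern this cost.

*1) Multiple tasks:* Several models compete for the processor of each device.

*2) Asynchronous operation:* The server chooses when each device works and at which CPU frequency. Halving the frequency divides the energy of a computation by four, but makes its result staler.

*3) Dynamic data:* The losses drift, so every model must be refreshed at a rate set by its target accuracy.

The authors of [1] bound the error of one aggregation rule. They then seek a stationary point of a non-convex mixed-integer program that trades this bound against energy. Behind that program lies a question that no analysis of a single rule can answer:

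> What is the least power with which any algorithm, under any schedule and any frequency control, can keep all the models accurate?

We answer it for smooth convex losses. A convex power law usually favors a constant speed, but here a single speed is polynomially wasteful, and so is any fixed number of speeds.

## II. Related Work

**Energy-Aware FL:** Speed scaling goes back to Yao, Demers and Shenker [2], who treat a given set of jobs. It is widely used in wireless FL [1], [3], with the learning algorithm fixed in advance. In our problem the jobs and their deadlines are themselves design choices.

**Multi-Model and Asynchronous FL:** Convergence guarantees for particular multi-model methods appear in [1], [4], [5]. Optimal time complexities for one static task, with worker speeds given externally, appear in [6], [7]. These results do not bound energy from below.

**Online/Dynamic FL:** Restarting under a variation budget was analyzed in [8]. Dorn et al. [9] study the statistical cost of client-specific drift, with computation free of charge. We study the complementary cost of computing and communicating.

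**Finite-Sum Optimization:** Woodworth and Srebro [10] showed that randomization saves a factor $\sqrt I$ in the number of gradients, and no more. Mini-batch Katyusha [11] obtains this saving without adding sequential steps, and so saves a factor $\sqrt I$ in CPU power. We save a factor $I$ in CPU power, which is optimal.

Several of our tools have earlier sources. We use negative momentum [11], nested gradient differences [12], and the mixture of stale proximal centers of Zhang and Jaillet [13]. Component-dependent time scales also occur in gradient sliding [14]. Our admission rule is a contention resolution scheme in the spirit of [15]. The lower bounds adapt the split chains of [16], along with the flattened random embeddings and the deterministic adversary of [10].

### A. Outline and Summary of Contributions

- We develop an accelerated asynchronous method in which a device performs jobs of duration $H$ at a rate roughly proportional to $H$ (Section IV).
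- In the model of Section III, we characterize the feasible accuracies and the optimal power up to universal constants, for heterogeneous devices and any number of tasks (Section V).
- For identical devices, we prove that both randomization and an unbounded number of CPU frequencies are necessary (Section VI).

Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide universal constants only.

## III. System Model

### A. Setup and Overview

A server coordinates $I$ devices and $J$ tasks. The model of task $j$ lies in the Euclidean ball $\mathcal W_j$ of radius $R_j$ about the origin, in arbitrary dimension. At time $t$, device $i$ has local loss $F_{ij}(\cdot,t)$. Absorbing the usual factor $1/I$ into the local losses, we write

$$F_j=\sum_iF_{ij},\qquad \mathrm{gap}_j(w,t)=F_j(w,t)-\min_{\mathcal W_j}F_j(\cdot,t).$$

**Assumption 1 (Smooth Convex Losses).** Each $F_{ij}(\cdot,t)$ is convex and has an $L_{ij}$-Lipschitz gradient on the whole space.

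**Assumption 2 (Concept Drift).** For all $j,t,t'$,

$$\sum_i\sup_{w\in\mathcal W_j}|F_{ij}(w,t)-F_{ij}(w,t')|\le\Delta_j|t-t'|.\tag{1}$$

**Assumption 3 (No Dominant Device).** $L_{ij}\le\frac23\sum_{i'}L_{i'j}$ for all $i,j$.

An *instance* is a family of losses satisfying Assumptions 1 and 2, fixed before any random choice is made. Assumption 3 is needed only for the lower bounds. We assume no similarity between local datasets.

### B. Computation and Communication Modeling

The server *opens* a job of task $j$ at device $i$. The job spends a fixed time on the downlink, needs $a_{ij}$ CPU cycles, spends a fixed time on the uplink, and then *closes*. Its transmissions cost energy $e_{ij}\ge0$.

The CPU frequency $f_i(t)\le f_i^{\max}$ can be divided freely among open jobs, and it draws power $\xi_if_i(t)^3$. We write $\tau_{ij}$ for the shortest possible job duration, which is $a_{ij}/f_i^{\max}$ plus the two transmission times. Computation at the server is free. All parameters other than transmission times and energies are positive.

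A job returns values and gradients of $F_{ij}(\cdot,t')$ at points of $\mathcal W_j$, where $t'$ is no later than its opening. Our policy requests at most two gradients per job. Our lower bounds allow any number of adaptive evaluations at the same price, so they also cover local training.

**Definition 1 (Policy).** A policy opens jobs, sets their speeds and deploys models $w_j(t)\in\mathcal W_j$. Its decisions are measurable functions of the parameters, a random seed and the answers of closed jobs. The evaluations within a job depend on what the server knew at its opening and on the job's own earlier answers. The number of jobs and evaluations up to any given time is bounded, whatever the answers and the dimension.

**Definition 2 (Tracking).** A policy *tracks* $\varepsilon=(\varepsilon_1,\dots,\varepsilon_J)$ if for every $G$ there is a $t_0$ with the following property. On every instance with $\max_j\mathrm{gap}_j(0,0)\le G$, we have $\mathbb E\,\mathrm{gap}_j(w_j(t),t)\le\varepsilon_j$ for all $j$ and all $t\ge t_0$.

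**Definition 3 (Power).** The *rate* of a cumulative quantity $Y(t)$ is $\limsup_{t\to\infty}\sup_{\text{instances}}\mathbb E\,Y(t)/t$. The *power* of a policy is the rate of its energy consumption.

## IV. Convergence Analysis

We first treat one task with frozen losses $F=\sum_iF_i$ and drop the index $j$. Fix $\varepsilon>0$ and put $\kappa_i=L_iR^2/\varepsilon$.

### A. The Multi-Speed Method

An epoch starts from a model $w_0\in\mathcal W$ and has $N$ steps. Device $i$ has a shortest window $h_i$ and a longest window $W_i=2^{K_i}h_i$. We require $1\le h_i\le W_i\le N$ to be powers of two with $\kappa_iW_i^2\le N^2$. The server generates $z_1,\dots,z_N$, with $z_t=w_0$ for $t\le0$, and outputs

$$w_+=\frac{w_0}{2}+\frac1{2N}\sum_{t=1}^Nz_t.$$

We describe the quantities attached to one device and suppress $i$.

**Levels.** Level $k\in\{0,\dots,K\}$ has windows of length $H_k=2^kh$. Its $r$th window consists of the steps with $\lceil t/H_k\rceil=r$. For $k<K$, set

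$$\alpha_k=2^{-\min(k,K-k)/2},\qquad A_k=\frac{\alpha_kN}{12},\qquad q_k=\frac{\kappa H_k}{\alpha_kN^2}.\tag{2}$$

Since $\alpha_k$ is the larger of $2^{-k/2}$ and $2^{-(K-k)/2}$, and $\kappa W^2\le N^2$, we have

$$\sum_{k<K}\alpha_k<6,\qquad q_kH_k<\frac12,\qquad q_k\le\frac{\alpha_k}{W},\qquad\sum_{k<K}\frac{q_k}{H_k^2}\le\frac{4\kappa}{hN^2}.\tag{3}$$

**Query points.** Let $M_m=N+mh-\sum_{k<K}A_k\ge N/2$, and let $\mathcal K(m)$ be the set of $k<K$ such that $2^k$ divides $m$. Put $v_m=w_0$ for $m\le0$. For $m\ge1$, define $v_m$ by

$$\Big(M_m+\sum_{k\in\mathcal K(m)}A_k\Big)v_m=M_{m-1}v_{m-1}+\sum_{k\in\mathcal K(m)}A_kv_{m-2^k}+\sum_{t=(m-1)h+1}^{mh}z_t.\tag{4}$$

Thus $v_m$ is a running average that is pulled toward its own past at every dyadic scale.

Let $y_m$ be the value of $v_m$ obtained by replacing $z_t$ with $z_{t-2h}$ for $(m-2)h<t\le mh$. It lies in $\mathcal W$ and is known after step $(m-2)h$. Write $g_m=\nabla F_i(y_m)$.

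**Gradient estimate.** For step $t$, let $m_0=\lceil t/h\rceil$, and let $m_k=2^k(\lceil t/H_k\rceil-2)$ for $1\le k\le K$. Take coins $\chi_{k,t}\sim\mathrm{Bernoulli}(q_k)$, independent over devices, levels and steps, and set

$$G_{i,t}=g_{m_K}+\sum_{k<K}\frac{\chi_{k,t}}{q_k}\,(g_{m_k}-g_{m_{k+1}}).\tag{5}$$

The vector required by level $k$ is constant on each of its windows. Its query points are known one full window in advance, so the device has time $H_k$ to compute it.

**Global aggregation.** With $\gamma=384N\varepsilon/R^2$ and $\varphi_i=40L_ih_i/N$, the server computes

$$z_t=\arg\min_{z\in\mathcal W}\Big\{\sum_i\langle G_{i,t},z\rangle+\frac\gamma2\|z-z_{t-1}\|^2+\sum_i\frac{\varphi_i}2\|z-z_{t-2h_i}\|^2\Big\}.\tag{6}$$

### B. Model Performance Characterization

For device $i$, define

$$Z_i=\sum_{t=1}^N\|z_t-z_{t-2h_i}\|^2,\qquad V_{ik}=\sum_{r=1}^{N/H_k}\|g_{2^kr}-g_{2^k(r-1)}\|^2,\qquad \bar g_{i,t}=g_{\lceil t/h_i\rceil}.$$

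**Lemma 1 (Per-Device Inequality).** For every $u\in\mathcal W$ and every outcome of the coins,

$$2NF_i(w_+)\le NF_i(w_0)+NF_i(u)+\sum_{t=1}^N\langle\bar g_{i,t},z_t-u\rangle+\frac{\varphi_i}2Z_i-\sum_{k<K_i}\frac{A_kV_{ik}}{4L_i}.\tag{7}$$

**Theorem 1 (Model Convergence).** Under Assumption 1,

$$\mathbb E\,\mathrm{gap}(w_+)\le\frac12\,\mathrm{gap}(w_0)+384\,\varepsilon+\frac{80\,\varepsilon}{N^2}\sum_i\kappa_ih_i^2.\tag{8}$$

*Proof.* Both statements are proved in Appendix A. ∎

**Interpretation of Results:** The staleness term in (8) involves only the shortest windows, although most jobs may be much slower. Level $k$ performs at most $q_k$ jobs per step on average, each with CPU energy proportional to $H_k^{-2}$. By (3), the slowest level controls the number of transmissions and the fastest level controls the CPU energy. The levels in between add only a constant factor to each.

## V. Optimization Methodology

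### A. The Optimal Accuracy–Power Tradeoff

Given targets $\varepsilon$, define

$$T_j=\frac{\varepsilon_j}{\Delta_j},\qquad\kappa_{ij}=\frac{L_{ij}R_j^2}{\varepsilon_j},\qquad\nu_{ij}=\frac{1+\sqrt{\kappa_{ij}}}{T_j},\qquad b_{ij}=\xi_i^{1/3}a_{ij}.\tag{9}$$

Here $T_j$ is the time over which task $j$ can drift by its tolerance. Set

$$\mathsf{Load}(\varepsilon)=\max\Big\{\max_i\sum_j\frac{a_{ij}\nu_{ij}}{f_i^{\max}},\ \max_j\frac{\max_i\tau_{ij}+(\sum_i\kappa_{ij}\tau_{ij}^2)^{1/2}}{T_j}\Big\},\tag{10}$$

$$\mathsf{Pow}(\varepsilon)=\underbrace{\sum_{i,j}e_{ij}\nu_{ij}}_{\text{(I)}}+\underbrace{\sum_i\Big(\sum_jb_{ij}\nu_{ij}\Big)^3}_{\text{(II)}}+\underbrace{\sum_j\frac{(\sum_i\kappa_{ij}b_{ij}^2)^{3/2}}{T_j^3}}_{\text{(III)}}.\tag{11}$$

**Theorem 2 (Optimal Tradeoff).** There is a universal constant $C\ge1$ such that the following hold under Assumptions 1 and 2.

(a) If $\mathsf{Load}(\varepsilon)\le1$, the policy of Section V-B tracks $C\varepsilon$ with power at most $C\,\mathsf{Pow}(\varepsilon)$.

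(b) Suppose Assumption 3 also holds. If any policy tracks $\varepsilon$, then $\mathsf{Load}(\varepsilon)\le C$ and its power is at least $\mathsf{Pow}(\varepsilon)/C$.

*Proof.* See Appendices B and C. ∎

**Interpretation of Results:**

- Term (I) is the transmission power. Device $i$ must serve task $j$ at a rate of order $\nu_{ij}$.
- Term (II) is the CPU power that this workload would need if each device could spread it evenly over time. It is the only term that couples the tasks.
- Term (III) is the price of sequential depth. It is paid by rare fast jobs, which together form a chain through time for each task.

The model of [1] applies the cubic law to each task's share of the frequency separately. Applying our energy estimates task by task gives Theorem 2 for that convention too, with (II) replaced by $\sum_{i,j}(b_{ij}\nu_{ij})^3$.

**Corollary 1 (Joint Scheduling and Resource Allocation).** Let Assumptions 1–3 hold.

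(a) Take task weights $\omega_j>0$. The infimum of $\sum_j\omega_j\varepsilon_j$ plus power, over all $\varepsilon$ and all policies that track $\varepsilon$, is within a universal factor of the convex program

$$\min_{\varepsilon>0}\ \sum_j\omega_j\varepsilon_j+\mathsf{Pow}(\varepsilon)\quad\text{subject to}\quad\mathsf{Load}(\varepsilon)\le1.$$

(b) Suppose some policy tracks $\varepsilon$ while each device $i$ draws power at most $\bar P_i$. Then the policy of Section V-B, suitably tuned, tracks $O(\varepsilon)$ while each device draws $O(\bar P_i)$.

*Proof.* See Appendix C. ∎

In our setting, the analogue of the mixed-integer program of [1] thus reduces, up to a constant factor, to a convex program in $J$ variables.

### B. Solution Design

Assume $\mathsf{Load}(\varepsilon)\le1$. The policy is tuned by target durations $s_{ij}>0$ satisfying

$$\sum_i\kappa_{ij}s_{ij}^2\le T_j^2\quad\text{for every }j.\tag{12}$$

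*1) Epochs:* Choose the time unit so that every $\tau_{ij}\ge1$. Let $N_j$, $W_{ij}$ and $\tilde h_{ij}$ be the powers of two with

$$\frac{N_j}{2^{11}T_j}\in[1,2),\qquad\frac{W_{ij}(1+\sqrt{\kappa_{ij}})}{N_j}\in(\tfrac12,1],\qquad\frac{\tilde h_{ij}}{\max(192\tau_{ij},s_{ij})}\in[1,2),\tag{13}$$

and put $h_{ij}=\min(\tilde h_{ij},W_{ij})$.

Epochs of task $j$ begin at multiples of $2N_j$, when each device copies its current data. The method of Section IV runs on these copies, starting from the deployed model. Step $t$ occurs at time $N_j+t$ within the epoch, and $w_+$ is deployed at its end.

*2) Jobs:* The job for a window opens at the start of the preceding window. It computes only during the second quarter of that preceding window, which we call its *service interval*. Jobs of level $K$ always run, at speed $4a_{ij}/W_{ij}$. A job of level $k<K$ is needed only if some coin in its window equals one. This has probability $\pi_k=1-(1-q_k)^{H_k}\le q_kH_k<1/2$.

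*3) Lanes:* Each CPU has a lower lane for every $l\ge0$ and an upper lane for every $l\ge1$, of capacity $2^{-l/2}f_i^{\max}/12$. Level $k<K$ uses lower lane $k$ if $k\le K-k$, and upper lane $K-k$ otherwise. Its lane therefore has capacity $\alpha_kf_i^{\max}/12$, and no task uses a lane twice.

*4) Admission:* Within a lane of capacity $c$, give priority to tasks with shorter windows, breaking ties by index.

- Each service interval $\mathcal B$ independently issues a request with probability $2\pi_k$.
- The request is admitted if the higher-priority requests with service intervals inside $\mathcal B$ total at most $c|\mathcal B|/4$ cycles.
- An admitted request is kept with the probability that makes its overall chance of being kept exactly $\pi_k$.
- A kept job runs at speed $2a_{ij}/|\mathcal B|$, or at the capacity left by higher-priority jobs if that is smaller.

If the job is kept, the coins of its window are drawn conditionally on not all being zero. Otherwise they are all zero. None of these choices depends on the data, so they can all be made in advance.

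**Lemma 2 (Performance of the Policy).** The policy is well defined and respects the frequency caps. It tracks $O(\varepsilon)$ and performs jobs $(i,j)$ at rate $O(\nu_{ij})$. Device $i$ draws power $O(p_i(s))$, where

$$p_i(s)=\sum_je_{ij}\nu_{ij}+\Big(\sum_jb_{ij}\nu_{ij}\Big)^3+\sum_j\frac{\kappa_{ij}b_{ij}^3}{s_{ij}T_j^2}.\tag{14}$$

*Proof.* See Appendix B. ∎

## VI. Comparison with Baselines

Consider one task on $I\ge4$ identical devices with $L_i=\beta/I$, and let $\varepsilon\le\beta R^2/I$. Put

$$D=R\sqrt{\beta/\varepsilon},\qquad P_1=\xi\,(aD/T)^3.$$

Up to a constant, $P_1$ is the CPU power that one device would use to rerun Nesterov's method on its own data every $T$ time units.

A policy follows a *deterministic timetable* if the devices and times of its jobs are the same for all instances and seeds. The schedules computed in [1] are of this kind.

**Theorem 3 (Randomization and Many Speeds Are Necessary).** In this setting, under Assumptions 1 and 2:

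(a) Every policy that tracks $\varepsilon$ has CPU power $\Omega(P_1)$. If $\mathsf{Load}(\varepsilon)\le1$, our policy tracks $O(\varepsilon)$ with CPU power $O(P_1)$ and total job rate $O(\sqrt I\,D/T)$.

(b) If $2^{12}T/D\le\sigma\le\sqrt I\,T/D$, every policy that tracks $\varepsilon$ performs jobs of duration less than $\sigma$ at rate $\Omega(D^2\sigma/T^2)$.

(c) If all nonzero CPU frequencies come from one set of $k$ values, tracking $\varepsilon$ requires CPU power $\Omega\big(I^{1/(2^{k+1}-2)}P_1\big)$.

(d) Under a deterministic timetable, tracking $\varepsilon$ requires CPU power $\Omega(IP_1)$ and total job rate $\Omega(ID/T)$.

*Proof.* See Appendix D. ∎

Part (b) shows that the linear profile of job rates in (2) is forced, apart from the factors $\alpha_k$. By part (c), one frequency loses a factor $I^{1/2}$, two lose $I^{1/6}$, and three lose $I^{1/14}$. Optimality up to a constant requires $\Omega(\log\log I)$ frequencies.

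## VII. Conclusion

We determined, up to universal constants, the power needed to track several drifting smooth convex models over a heterogeneous network. The optimum is attained by a randomized asynchronous policy that uses a hierarchy of CPU speeds.

Our constants are large, and we have not tried to optimize them. We do not cover the weakly convex losses, mini-batch noise or fading channels considered in [1], nor its distinction between idle and active drift. The optimal tradeoff under those features is left open.

## Appendix A: Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Let $[m]_k=2^k\lfloor m/2^k\rfloor$. For a function $\psi$, put

$$\Phi_m[\psi]=M_m\psi(v_m)+\sum_{k<K}A_k\psi(v_{[m]_k}).$$

Then $\Phi_0[\psi]=N\psi(w_0)$ and $\Phi_{N/h}[\psi]=2N\psi(v_{N/h})$. The increments are

$$\Phi_m[\psi]-\Phi_{m-1}[\psi]=\Big(M_m+\sum_{k\in\mathcal K(m)}A_k\Big)\psi(v_m)-M_{m-1}\psi(v_{m-1})-\sum_{k\in\mathcal K(m)}A_k\psi(v_{m-2^k}).$$

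For affine $\psi$, (4) shows that this increment equals $\sum_{t=(m-1)h+1}^{mh}\psi(z_t)$. In particular, $v_{N/h}=w_+$ for every device.

Let $\ell$ be the tangent of $F_i$ at $y_m$. By [17, Theorem 2.1.5], every $x$ satisfies

$$\frac1{2L}\|\nabla F_i(x)-g_m\|^2\le F_i(x)-\ell(x)\le\frac L2\|x-y_m\|^2.$$

Apply the increment formula to $\ell$ and to $F_i-\ell$. The coefficient of $\psi(v_m)$ is at most $2N$, and $\ell(u)\le F_i(u)$. Hence

$$\Phi_m[F_i]-\Phi_{m-1}[F_i]\le\sum_{t=(m-1)h+1}^{mh}\big(F_i(u)+\langle g_m,z_t-u\rangle\big)+NL\|v_m-y_m\|^2-\sum_{k\in\mathcal K(m)}\frac{A_k}{2L}\|\nabla F_i(v_{m-2^k})-g_m\|^2.$$

For $m'=m-2^k$, smoothness gives

$$\|\nabla F_i(v_{m'})-g_m\|^2\ge\tfrac12\|g_{m'}-g_m\|^2-L^2\|v_{m'}-y_{m'}\|^2.$$

Sum over $m$ and use $\sum_kA_k\le N/2$. This yields (7) with $\frac54NL\sum_m\|v_m-y_m\|^2$ in place of $\varphi_iZ_i/2$.

Each of the $2h$ replaced points enters $v_m$ with coefficient at most $2/N$. Each step is replaced for at most two values of $m$. By Cauchy–Schwarz,

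$$\frac54NL\sum_m\|v_m-y_m\|^2\le\frac54NL\cdot\frac{16h}{N^2}Z_i=\frac{\varphi_i}2Z_i.\qquad∎$$

**Proof of Theorem 1.** Let $u$ minimize $F$ on $\mathcal W$, and let $G_t=\sum_iG_{i,t}$. The optimality condition of (6) gives

$$\langle G_t,z_t-u\rangle\le\gamma\langle z_{t-1}-z_t,z_t-u\rangle+\sum_i\varphi_i\langle z_{t-2h_i}-z_t,z_t-u\rangle.$$

Use the identity $2\langle x-z,z-u\rangle=\|x-u\|^2-\|z-u\|^2-\|x-z\|^2$ and sum over $t$. Since $\|w_0-u\|\le2R$,

$$\sum_t\langle G_t,z_t-u\rangle\le2R^2\Big(\gamma+2\sum_i\varphi_ih_i\Big)-\frac\gamma2\sum_t\|z_t-z_{t-1}\|^2-\sum_i\frac{\varphi_i}2Z_i.$$

All gradients in (5) are determined by the coins before step $t$. Thus $\zeta_t=G_t-\sum_i\bar g_{i,t}$ has conditional mean zero. Moreover,

$$-\langle\zeta_t,z_t-u\rangle\le-\langle\zeta_t,z_{t-1}-u\rangle+\frac{\|\zeta_t\|^2}{2\gamma}+\frac\gamma2\|z_t-z_{t-1}\|^2,$$

and the first term on the right has mean zero.

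On the $r$th window of level $k$, both $m_k$ and $m_{k+1}$ are multiples of $2^k$ in $[2^k(r-4),2^kr]$. So $g_{m_k}-g_{m_{k+1}}$ is a sum of at most four of the increments in $V_{ik}$, and each increment serves at most four windows. By independence of the coins,

$$\frac1{2\gamma}\sum_t\mathbb E\|\zeta_t\|^2\le\sum_i\sum_{k<K_i}\frac{16H_k}{2\gamma q_k}\,\mathbb EV_{ik}=\sum_i\sum_{k<K_i}\frac{A_k}{4L_i}\,\mathbb EV_{ik}.$$

Now add (7) over the devices and take expectations. The terms in $Z_i$ and $V_{ik}$ cancel, leaving

$$2N\,\mathbb E\,\mathrm{gap}(w_+)\le N\,\mathrm{gap}(w_0)+2R^2\Big(\gamma+2\sum_i\varphi_ih_i\Big).$$

This is (8). ∎

## Appendix B: Proofs of Lemma 2 and Theorem 2(a)

**Parameters.** By (13), $\kappa_{ij}W_{ij}^2\le N_j^2$ and $1/W_{ij}<\nu_{ij}/1024$. The load condition gives $\tau_{ij}\nu_{ij}\le1$, so $h_{ij}\ge192\tau_{ij}$. Each transmission therefore fits within a quarter of a window. We also have

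$$\sum_j\frac{a_{ij}}{W_{ij}}\le\frac{f_i^{\max}}{1024},\qquad\sum_i\kappa_{ij}h_{ij}^2\le4(192^2+1)T_j^2\le N_j^2.$$

The jobs of level $K$ use at most $f_i^{\max}/256$ in total, and the lanes use less than $f_i^{\max}/2$. So the frequency cap holds.

**Admission.** Consider a lane of capacity $c=\alpha f_i^{\max}/12$ and a service interval $\mathcal B$. A task with window length $H$ in this lane has at most $4|\mathcal B|/H$ service intervals inside $\mathcal B$. By (3), each of them issues a request with probability at most $2H\alpha/W_{ij}$. The expected competing work is thus at most

$$8|\mathcal B|\,\alpha\sum_j\frac{a_{ij}}{W_{ij}}\le\frac{c|\mathcal B|}8.$$

By Markov's inequality, a request is admitted with probability at least $1/2$. It is therefore possible to keep it with overall probability exactly $\pi_k$.

For a fixed task, different windows in one lane depend on disjoint sets of requests. Different levels and different devices use different lanes. All coins of the task are consequently independent, with the laws required by Theorem 1.

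**Completion.** Service intervals are dyadic, so any higher-priority interval that overlaps $\mathcal B$ lies inside it. For a kept job, higher-priority jobs execute at most $c|\mathcal B|/4$ cycles in $\mathcal B$. They leave capacity at least $c/2$ on at least half of $\mathcal B$. Since $\alpha_kH_k\ge h_{ij}\ge192a_{ij}/f_i^{\max}$, we have $2a_{ij}/|\mathcal B|=8a_{ij}/H_k\le c/2$. So the job finishes on time.

**Tracking.** An epoch lasts less than $2^{13}T_j$. By (1), the gap of any fixed point changes by at most $2^{14}\varepsilon_j$ during it. Let $\delta_l$ be the expected gap of the output of epoch $l$, measured on that epoch's copy of the data. Theorem 1 gives

$$\delta_{l+1}\le\tfrac12(\delta_l+2^{14}\varepsilon_j)+464\,\varepsilon_j.$$

Hence $\delta_l=O(\varepsilon_j)$ after a time that depends only on $G$ and the parameters. An output remains deployed until two epochs after its data were copied, which adds at most $2^{15}\varepsilon_j$.

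**Power.** The rate of jobs $(i,j)$ is at most $1/W_{ij}+\sum_kq_k\le7/W_{ij}=O(\nu_{ij})$.

At any fixed time, $f_i(t)\le\sum_j4a_{ij}/W_{ij}+\sum_{j,k}X_{jk}$. Here $X_{jk}=8a_{ij}/H_k$ if the current window of that level contains a request, and $X_{jk}=0$ otherwise. These variables are independent, with

$$\mathbb EX_{jk}\le16a_{ij}q_k,\qquad\mathbb EX_{jk}^3\le1024\,a_{ij}^3q_k/H_k^2.$$

Put $\mu_p=\sum_{j,k}\mathbb EX_{jk}^p$. Expanding the cube and using $\mu_2\le\sqrt{\mu_1\mu_3}$ gives a case of Rosenthal's inequality:

$$\mathbb E\Big(\sum_{j,k}X_{jk}\Big)^3\le\mu_3+3\mu_1\mu_2+\mu_1^3\le\tfrac52(\mu_3+\mu_1^3).$$

A task contributes to these sums only if $h_{ij}<W_{ij}$, and then $h_{ij}\ge s_{ij}$. By (3),

$$\mu_1=O\Big(\sum_ja_{ij}\nu_{ij}\Big),\qquad\mu_3=O\Big(\sum_j\frac{\kappa_{ij}a_{ij}^3}{s_{ij}T_j^2}\Big).$$

This proves Lemma 2.

For Theorem 2(a), take $s_{ij}=T_jb_{ij}/(\sum_{i'}\kappa_{i'j}b_{i'j}^2)^{1/2}$. This choice satisfies (12) and gives $\sum_ip_i(s)=\mathsf{Pow}(\varepsilon)$. ∎

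## Appendix C: Proofs of Theorem 2(b) and Corollary 1

Fix a policy that tracks $\varepsilon$, and let $t_0$ correspond to $G=0$. We drop the index $j$ when discussing one task.

### 1) Ladders

By Assumption 3, the devices split into two sets that each carry at least a third of $\sum_iL_i$. To see this, take a single device if one carries a third. Otherwise, add devices until a third is reached. Call either set $\mathcal P$ and the other $\mathcal Q$.

A *ladder* has an integer length $m\ge1$, a weight $\lambda\in(0,1]$, and a set of *carriers* in $\mathcal P$. The carriers have integer strides $1\le d_i\le m$ satisfying

$$\sum_{\text{carriers}}\kappa_id_i^2\ge1280\,m^2.\tag{15}$$

The ladder has coordinates $x_p^-,x_p^+$ at positions $p=1,\dots,2m$. Put

$$r^2=\frac{320\,m\lambda\varepsilon}{\sum L_id_i^2},\qquad\theta_i=\frac{rd_i}{5m},\qquad\text{so that}\qquad\sum_{\text{carriers}}\frac{L_i}4d_i\theta_ir=16\lambda\varepsilon.$$

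Let $\psi_\theta(y)=\max_{|s|\le\theta}(sy-s^2/2)$ be the Huber function. At *height* $\varrho\in[0,r]$, carrier $i$ has the loss

$$\frac{L_i}4\Big[\sum_{p\le d_i}\psi_{\theta_i}(x_p^--\varrho)+\sum_{p>d_i}\tfrac12(x_p^--x_{p-d_i}^+)^2\Big].$$

We call the Huber terms *sources*. Each device $i\in\mathcal Q$ has the loss $\frac{L_i}2\sum_p\frac12(x_p^+-x_p^-)^2$. Within one device, each coordinate occurs in at most one term. All these losses are therefore convex and $L_i$-smooth.

**Lemma 3.**

(i) The total loss is nonnegative and vanishes at a point of squared norm at most $\lambda R^2$.

(ii) Changing the height by $\delta$ changes the losses by at most $16\lambda\varepsilon\delta/r$ in total, in the supremum norm.

(iii) At height $r$, the total loss is at least $8\lambda\varepsilon$ at every point that vanishes beyond position $m$.

*Proof.* For (i), set every coordinate to $\varrho$, and note that $4mr^2\le\lambda R^2$ by (15). Part (ii) holds because $\psi_\theta$ is $\theta$-Lipschitz.

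For (iii), note that $\sum_{\mathcal Q}L_i/2\ge\sum_{\mathcal P}L_i/4$. We may therefore allot weight $L_i/4$ of every term $\frac12(x_p^+-x_p^-)^2$ to carrier $i$. From each of its $d_i$ sources, follow the path $r,\ x_p^-,\ x_p^+,\ x_{p+d_i}^-,\dots$ until it passes position $m$.

These paths are disjoint. Each has at most $5m/d_i$ terms and descends from $r$ to $0$. A term with argument $y$ is at least $\theta_i|y|-\theta_i^2/2$, so each path contributes at least $\theta_ir/2$ before weighting. Summing over paths and carriers gives $8\lambda\varepsilon$. ∎

For identical devices we also use *shared ladders*. Such a ladder has one fictitious carrier of stride one and smoothness $gL$. Its $p$th term is divided equally among $g$ devices of $\mathcal P$, which may depend on $p$. Condition (15) becomes $g\kappa\ge1280m^2$, and everything above still holds.

### 2) Hard instances

Fix a horizon. For each task, cut time into *episodes* of length $32T_j$, and call the first half of an episode its *ramp*. Give each complete episode before the horizon either no ladder, or a family of ladders of total weight one on fresh coordinates.

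The heights of a family rise linearly from $0$ to $r$ during the ramp and return to $0$ during the second half. They are zero at all other times. By Lemma 3, the drift bound (1) holds, the minimum loss is always zero, and the initial gap is zero.

Next, replace the argument $y$ of every term by $(|y|-\delta)_+$. This preserves convexity, smoothness and the three properties just listed. As $\delta\to0$, the losses converge to the original ones uniformly on bounded sets of coordinates. Finally, realize each coordinate as $x_a=\langle u_a,w\rangle$, where the $u_a$ form a uniformly random orthonormal family, independently for each task.

We compare the true run with an *ideal run*, in which no coordinate is initially *discovered*. A term of a device's loss is *visible* to a job if, at the job's opening, it contains a discovered coordinate or is a source whose episode has begun. In the ideal run, jobs are answered using visible terms only. When a job closes, all coordinates of its visible terms become discovered.

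A ladder is *climbed* if the two runs agree up to the horizon and a position beyond $m$ is discovered by the end of its ramp.

**Lemma 4.** For small enough $\delta$ and large enough dimension, every episode that starts after $t_0$ and has ladders satisfies

$$\sum_{\text{ladders}}\lambda\,\Pr(\text{the ladder is climbed})\ge\tfrac34.$$

*Proof.* Fix a coordinate $a$, and repeat the ideal run with $u_a$ replaced by zero. The server's history is unchanged until $a$ is discovered. The queries of a job are also unchanged if $a$ lies in one of its invisible terms, because $a$ is then undiscovered at the opening and occurs in no visible term.

The repeated run does not depend on $u_a$. Given the other vectors, $u_a$ is uniform on a sphere whose dimension tends to infinity. The numbers of coordinates and queries are bounded. By Chebyshev's inequality and a union bound, the following hold with probability tending to one:

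- At every query, all coordinates of invisible terms have magnitude at most $\delta/2$.
- At the end of every ramp, all undiscovered coordinates of the deployed model have magnitude at most $\delta/2$.

On this event, invisible terms contribute neither value nor gradient, so the two runs agree. By Lemma 3(iii), each ladder that is not climbed then adds at least $8\lambda\varepsilon-o(1)$ to the gap at the end of its ramp, as $\delta\to0$. The expected gap is at most $\varepsilon$. The sum in the statement is therefore at least $7/8-o(1)$. ∎

A carrier's job discovers positions at most one stride beyond those known at its opening. Jobs of $\mathcal Q$ discover no new position. By induction on discoveries, climbing a ladder requires a *chain*: a sequence of non-overlapping carrier jobs within the ramp whose strides add up to more than $m$.

### 3) Counting jobs

Let $n_{ij}(t)$ be the number of jobs $(i,j)$ closed by time $t$.

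**Lemma 5.** We have $\tau_{ij}\le8T_j$. For all weights $c_{ij}\ge0$, the rate of $\sum c_{ij}n_{ij}(t)$ is at least $c_0\sum c_{ij}\nu_{ij}$, where $c_0=1/4000$.

*Proof.* Fix $i,j$ and $t'\ge t_0$. Compare the zero instance in dimension one with the two instances whose only nonzero loss is

$$F_{ij}(w,t)=\pm\Delta_j(t-t')_+\,w/R_j.$$

The three runs agree until a job $(i,j)$ opened after $t'$ closes. At time $t'+8T_j$, the gaps of any point on the two nonzero instances add up to $16\varepsilon_j$. So, on the zero instance, such a job has closed by then with probability at least $7/8$. This gives $\tau_{ij}\le8T_j$. It also shows that the rate in question is at least $\sum c_{ij}/(10T_j)$.

Next, for each task put $m_i=\lfloor\sqrt{\kappa_i/1280}\rfloor$. Choose $\mathcal P$ so that it carries at least half of $\sum_ic_im_i$. In every episode, give each $i\in\mathcal P$ with $c_im_i>0$ a ladder of its own, with stride one, length $m_i$ and weight proportional to $c_im_i$.

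Climbing this ladder takes more than $m_i$ jobs of device $i$. By Lemma 4, the expected weighted count per episode is at least $\frac38\sum_ic_im_i$. We use these instances for all tasks at once. The rate is then at least $\sum c_{ij}m_{ij}/(100T_j)$.

The two bounds combine because $1+\sqrt{\kappa_{ij}}\le37+36m_{ij}$. ∎

### 4) Long chains

**Lemma 6.** For a task, take weights $c_i>0$ and put $S=(\sum_i\kappa_ic_i^2)^{1/2}$. Suppose that $\max_ic_i\le S/64$. On a suitable hard instance, each ramp after $t_0$ contains, with probability at least $3/4$, non-overlapping jobs of this task whose weights add up to at least $S/64$. This can be arranged for several tasks at once.

*Proof.* Choose $\mathcal P$ so that it carries at least half of $S^2$. Use one ladder per episode, with carriers $\mathcal P$, strides $d_i=\lfloor c_i/\eta\rfloor$ and length $m=\lceil S/(64\eta)\rceil$. Then $d_i\le m$. Since $1280/64^2<1/2$, condition (15) holds for small $\eta$. A chain has total weight at least $\eta m\ge S/64$, so Lemma 4 gives the claim. ∎

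### 5) Proof of Theorem 2(b)

*Load.* Device $i$ executes at most $f_i^{\max}$ cycles per unit time. Lemma 5 therefore gives $\sum_ja_{ij}\nu_{ij}\le f_i^{\max}/c_0$.

Now take $c_i=\tau_{ij}$ in Lemma 6. If its hypothesis fails, then $S\le64\max_i\tau_{ij}\le512T_j$. Otherwise the chain must fit in a ramp, so $S/64\le16T_j$. Thus $\mathsf{Load}(\varepsilon)=O(1)$.

*Term (I).* Apply Lemma 5 with $c_{ij}=e_{ij}$.

*Term (II).* Let $\rho_i=\sum_jb_{ij}\nu_{ij}$ and $Y_i=\sum_jb_{ij}n_{ij}(t)/t$. By Jensen's inequality, the average CPU power of device $i$ up to time $t$ is at least

$$Y_i^3\ge3(c_0\rho_i)^2Y_i-2(c_0\rho_i)^3.$$

Lemma 5 with $c_{ij}=\rho_i^2b_{ij}$ now shows that the power is at least $c_0^3\sum_i\rho_i^3$.

*Term (III).* Let $S_j=(\sum_i\kappa_{ij}b_{ij}^2)^{1/2}$. If $b_{ij}>S_j/64$ for some $i$, then $(S_j/T_j)^3\le64^3(b_{ij}\nu_{ij})^3$. Such tasks contribute at most $64^3$ times term (II) in total. Apply Lemma 6 with $c_i=b_{ij}$ to all remaining tasks at once.

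The cube of a CPU's frequency is at least the sum of the cubes of its jobs' speeds, so we may charge the jobs separately. By Jensen's inequality, a job $(i,j)$ of duration $\sigma$ costs at least $b_{ij}^3/\sigma^2$. By Hölder's inequality, a chain with weights $b_l$ and durations $\sigma_l$ costs at least

$$\sum_l\frac{b_l^3}{\sigma_l^2}\ge\frac{(\sum_lb_l)^3}{(\sum_l\sigma_l)^2}\ge\frac{(S_j/64)^3}{(16T_j)^2}.$$

This cost arises with probability at least $3/4$ in every episode after $t_0$. So each remaining task contributes power $\Omega(S_j^3/T_j^3)$.

The power is thus at least a constant times each of the three terms in (11), and hence at least a constant times their sum. ∎

### 6) Proof of Corollary 1

Both $\mathsf{Load}$ and $\mathsf{Pow}$ are convex in $\varepsilon$. Multiplying $\varepsilon$ by $C$ divides each of them by at least $C$. So if a policy tracks $\varepsilon$, then $\varepsilon'=C\varepsilon$ satisfies $\mathsf{Load}(\varepsilon')\le1$, and $\mathsf{Pow}(\varepsilon')$ is at most the policy's power. Together with Theorem 2(a), this proves (a).

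For (b), evaluate (12) and (14) at $\varepsilon'$. Take any $\lambda_i>0$, and multiply $e_{ij}$ and $\xi_i$ by $\lambda_i$. The preceding argument, with the choice of $s$ at the end of Appendix B, gives

$$\inf_s\sum_i\lambda_ip_i(s)\le\sum_i\lambda_i\bar P_i.$$

This extends to $\lambda_i\ge0$ by taking limits. The set of vectors that dominate $p(s)$ for some feasible $s$ is convex. It is also closed, because (12) bounds $s$ and $p_i(s)\to\infty$ as $s_{ij}\to0$. By the separating hyperplane theorem, this set contains $\bar P$. Lemma 2 completes the proof. ∎

## Appendix D: Proof of Theorem 3

Here $\kappa=D^2/I\ge1$. We let $\mathcal P$ consist of $\lfloor I/2\rfloor$ devices.

**Part (a).** Term (III) equals $P_1$, and term (II) is at most $8P_1/\sqrt I$. Apply Theorem 2 with $e=0$, and use Lemma 2 for the job rate.

**Part (b).** Call a job *fast* if its duration is less than $\sigma$. Put $m=\lceil64T/\sigma\rceil$ and $g=\lceil1280m^2/\kappa\rceil$. The range of $\sigma$ gives

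$$\sqrt\kappa\le m\le65T/\sigma,\qquad g\le1281\,m^2/\kappa\le I/3.$$

Form $B=\lfloor|\mathcal P|/g\rfloor\ge I/(6g)$ disjoint groups of $g$ devices in $\mathcal P$. In each episode, use one shared ladder, and assign each carrier term to an independent uniformly random group. Lemma 4 applies conditionally on this assignment.

In the ideal run, let *phase $p$* last from the discovery of $x_{p-1}^+$ until the discovery of $x_p^-$. Phase 1 begins with the episode. Phase $p$ ends when a job opened during it closes at a device holding term $p$.

List the fast jobs opened during the phase in order of closing. Call the phase *lucky* if one of the first $\lfloor B/8\rfloor$ of them ends it. Until the phase ends, the server's history is the same as if term $p$ were deleted. That history is independent of the group holding the term. A phase is therefore lucky with probability at most $1/8$.

By Markov's inequality and Lemma 4, with probability at least $1/2$ the ladder is climbed and fewer than $m/2$ of the first $m$ phases are lucky. At most $16T/\sigma\le m/4$ of these phases last $\sigma$ or longer. So at least $m/4$ phases are both shorter than $\sigma$ and unlucky.

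Each such phase is ended by a fast job, and hence contains more than $B/8$ fast jobs. The expected number of fast jobs per episode is at least

$$mB/64=\Omega(I\kappa/m)=\Omega(D^2\sigma/T).$$

Dividing by the episode length proves (b).

**Part (c).** Write the CPU power as $\rho P_1$. Represent each allowed frequency $f$ by $x=aD/(fT)$, and put $C_1=3\cdot2^{12}$.

For $y\in[C_1,\sqrt I]$, apply (b) with $\sigma=yT/(3D)$. A fast job executes at least half of its cycles while the CPU frequency is at least $a/(2\sigma)$, which corresponds to values $x<y$. Let $x_*$ be the largest allowed value below $y$.

A cycle at frequency $f$ costs $\xi f^2$, so each fast job costs at least $\xi a^3D^2/(2x_*^2T^2)$. Part (b) then gives $\rho\ge cy/x_*^2$ for a universal $c>0$. With $\rho'=\max(1,\rho/c)$, every interval $[\sqrt{y/\rho'},\,y)$ therefore contains an allowed value.

Set $y_0=\sqrt I$ and $y_{l+1}=\sqrt{y_l/\rho'}$, so that $\rho'y_l=(\rho'\sqrt I)^{2^{-l}}$. If $y_k\ge C_1$, we would obtain $k+1$ disjoint intervals that each contain an allowed value. This is impossible, so $y_k<C_1$. Rearranging gives

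$$\rho'\ge C_1^{-2}\,I^{1/(2^{k+1}-2)}.$$

By (a), $\rho=\Omega(1)$, and hence $\rho=\Omega(\rho')$.

**Part (d).** Suppose the timetable closes $n$ jobs during a ramp after $t_0$. The proof of Lemma 5 shows that $n\ge I$. Put $g=\lfloor I/4\rfloor\ge I/7$ and $m=\lfloor n/g\rfloor+1$. Cut the closings, in order, into $m$ blocks of at most $g$ each.

Suppose that $g\kappa\ge1280m^2$. Give this episode a shared ladder. For $p\le m$, assign term $p$ to $g$ devices of $\mathcal P$ that close no job in block $p$. Such devices exist because $|\mathcal P|\ge2g$. Assign the remaining terms arbitrarily.

Positions $p$ and beyond can first be reached only through term $p$. By induction, none of them is discovered by the end of block $p$. The ladder is thus never climbed, contradicting Lemma 4.

It follows that $m>\sqrt{g\kappa/1280}\ge D/95$. Since $m\le7n/I+1\le8n/I$, we get $n\ge ID/760$. The total job rate is therefore $\Omega(ID/T)$. Jensen's inequality over time and devices then gives CPU power $\Omega\big(I\xi(aD/T)^3\big)=\Omega(IP_1)$. ∎
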